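# Weight Decay Gives Transformer Gibbs Measures a Data-Independent Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Gibbs measure of a Transformer with cross-entropy loss and $L^2$ weight decay satisfies a global log-Sobolev inequality, uniformly over all data distributions on its contexts. This holds at every depth and width, for every decay factor $\lambda>0$ and every inverse temperature $\beta>0$. With $\tau=1/(\beta\lambda)$, the constant is at most $\tau e^{A(1+\beta)}(1+\tau)^A$, where $A$ depends only on the model. Trainable or tied embeddings and ReLU activations are allowed.

Das and Dutta stated a data-independent inequality at $\beta=1$ and derived it from Villani's growth condition. We show that both this condition and their constant fail for Transformers. We replace the gradient in Villani's condition by one Lipschitz vector field that serves all datasets at once. The field is constructed from o-minimality and the Fefferman–Shvartsman finiteness principle.

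For normalized readouts we also give an explicit Poincaré constant that is free of depth, context length and total parameter count. Examples show that the exponential dependence on $\beta$ and the model-dependent power of $\tau$ are unavoidable, and that the log-Sobolev constant must depend on the context length.

**Index Terms:** Transformers, weight decay, log-Sobolev inequality, Villani functions, Langevin dynamics, o-minimal structures, Lipschitz selection.

## I. Introduction

Langevin dynamics is a standard model for the noisy training of Transformers [1]. It converges exponentially in relative entropy when its Gibbs measure satisfies a log-Sobolev inequality (LSI). Weight decay gives this measure Gaussian tails, but tails alone do not imply an LSI, because there may be barriers arbitrarily far from the origin.

*Problem Statement:* For a distribution $\mathcal D$ of context–label pairs, put

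$$
\mathcal L(\theta)=\mathbb E_{(x,y)\sim\mathcal D}[-\log p_\theta(y\mid x)],\qquad
\mathcal F=\mathcal L+\frac\lambda2|\theta|^2,\qquad
\mu\propto e^{-\beta\mathcal F}d\theta, \tag{1}
$$

where $\theta\in\mathbb R^d$. Empirical and population losses are both of this form. We ask:

> Does $\mu$ satisfy an LSI on all of $\mathbb R^d$, with a constant that does not depend on $\mathcal D$?

*Prior Work and Challenges:* Das and Dutta [2] posed this question. Their Theorem 1 asserts that, for bounded input embeddings, $\mathcal F$ is a Villani function [3], [4]. It also asserts, at $\beta=1$, that

$$
C_{\rm P}\le C_{\rm LS}\le s/\lambda+d/\lambda^2\qquad(s>0). \tag{2}
$$

Their proof treats $|\nabla\mathcal L|$ and $|\Delta\mathcal L|$ as bounded on $\mathbb R^d$. The bounds given involve the largest weight norm reached in training, so they do not apply as $|\theta|\to\infty$. Section IV gives counterexamples to both assertions.

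Villani's condition has been verified for two-layer networks with sufficiently strong weight decay [5], [6]. Sun et al. [7] verify it for one multi-head attention layer with a fixed value matrix, under penalties such as a logarithmically amplified $L^2$ norm.

The closest result at general depth is that of Tiwary, Jhajharia and Banerjee [8], for wide fully connected networks with bounded smooth activations. They prove a global Poincaré inequality, a global LSI for two layers, and, for deeper networks, an LSI for the measure conditioned on a spectral domain. Their constants are asymptotically sharp at large width. They leave open the LSI for the full measure of a deep network.

The difficulty is that the derivatives of a deep loss grow like high powers of $|\theta|$. The quadratic penalty does not dominate them, so it does not directly supply the dissipativity or Hessian bounds used in the usual criteria [9], [10].

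This paper makes four contributions.

1. We prove a global LSI for Transformers of any size, uniformly in the data and for all $\lambda,\beta>0$ (Theorem 1). We assume neither bounded embeddings nor smooth activations.
2. We prove a vector-field version of Villani's condition, with a field that is independent of $\mathcal D$, $\lambda$ and $\beta$ (Lemma 3 and Theorem 1).
3. For normalized readouts we give an explicit Poincaré constant. We also bound the power of $1/\lambda$ in the LSI linearly in the width, at every depth (Theorem 2 and Corollary 1).
4. We disprove the original Villani condition and (2), and show that the form of our bounds is necessary (Propositions 1–3).

Section II collects definitions and cited results. Section III proves the inequalities, and Section IV gives the counterexamples. Section V treats Langevin dynamics. Sections VI and VII discuss what remains open and conclude.

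## II. Theoretical Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $t_\pm=\max(\pm t,0)$, and $\odot$ for the coordinatewise product. Throughout, $\tau=1/(\beta\lambda)$, and $\gamma$ is the Gaussian $\mathcal N(0,\tau I)$ in the relevant dimension. Thus

$$\mu=Z^{-1}e^{-\beta\mathcal L}\gamma,\qquad Z=\int e^{-\beta\mathcal L}d\gamma\le1.$$

### B. Transformer Forward Map

A *model* consists of a finite set $\mathcal X$ of contexts, $V$ output classes, and logits $z_\theta(x)\in\mathbb R^V$, with $p_\theta(\cdot\mid x)=\operatorname{softmax}z_\theta(x)$. Typically $\mathcal X$ is the set of all token strings of length at most $T$. For each $x$, the map $\theta\mapsto z_\theta(x)$ is computed by finitely many operations of the following kinds:

- polynomial maps;
- softmax;
- normalization $y\mapsto y/\sqrt{\epsilon_0+|y|^2/m}$ on $\mathbb R^m$, with $\epsilon_0>0$;
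- GELU, SiLU, tanh or ReLU.

This covers multi-head attention with any fixed mask, pre-norm and post-norm blocks, LayerNorm, RMSNorm, encoder–decoder stacks and low-rank adapters. Embeddings may be frozen, trained or tied. Frozen weights are coefficients of the polynomial maps and belong to the model.

The letter $A$ denotes a finite constant that depends only on the model and may increase from line to line. **It never depends on $\mathcal D$, $\lambda$ or $\beta$.**

### C. Villani Functions and Vector Fields

Besides coercivity and integrability, which follow here from $\mathcal L\ge0$, a Villani function must satisfy

$$
\Psi_s:=-\Delta\mathcal F+s^{-1}|\nabla\mathcal F|^2\to\infty\quad\text{as }|\theta|\to\infty,\text{ for all }s>0. \tag{3}
$$

For a locally Lipschitz vector field $Y$, define

$$\Psi[Y]=\beta\,Y\cdot\nabla\mathcal F-\operatorname{div}Y-|Y|^2 .$$

Integration by parts and $2fY\cdot\nabla f\le f^2|Y|^2+|\nabla f|^2$ give the classical Hardy-type bound $\int\Psi[Y]f^2d\mu\le\int|\nabla f|^2d\mu$ for compactly supported $f$. If $\beta=2/s$ and $Y=\nabla\mathcal F/s$, then $\Psi[Y]=\Psi_s/s$. So (3) corresponds to one particular choice of $Y$. We will make a different choice.

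### D. Functional Inequalities

For a probability measure $\nu$, let $C_{\rm P}(\nu)$ and $C_{\rm LS}(\nu)$ be the best constants in

$$
\operatorname{Var}_\nu f\le C_{\rm P}\int|\nabla f|^2d\nu,\qquad
\operatorname{Ent}_\nu(f^2)\le2C_{\rm LS}\int|\nabla f|^2d\nu .
$$

Test functions are bounded and Lipschitz. We use the following standard facts [11, Chs. 4–5].

- **(F1)** $C_{\rm P}\le C_{\rm LS}$.
- **(F2)** (Holley–Stroock.) Multiplying a density by $e^{-\varphi}$ and renormalizing increases either constant by a factor of at most $e^{\sup\varphi-\inf\varphi}$.
- **(F3)** A density proportional to $e^{-|x|^2/2\tau-\varphi}$ on a convex domain, with $\varphi$ convex, has $C_{\rm P}\le\tau$.
- **(F4)** The uniform measure on a cube of side at most $1$ has $C_{\rm LS}\le1$.
- **(F5)** (Rothaus.) $\operatorname{Ent}_\nu(f^2)\le\operatorname{Ent}_\nu\big((f-\int f\,d\nu)^2\big)+2\operatorname{Var}_\nu f$.

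### E. Definability and Lipschitz Selection

*Definable* means first-order definable, with real parameters, in the real field expanded by $\exp$ and $\operatorname{erf}$. These functions are Pfaffian, so the structure is o-minimal by Wilkie's theorem [12]. Definability has been used before in the analysis of network training, for instance in [13].

We use three facts from [14]. Suprema and derivatives of definable functions are definable. A definable family of nonempty sets has a definable choice function. A definable function on a half-line is eventually $C^1$, monotone and of constant sign.

In particular, if $u(r)$ is definable, then $ru'(r)$ has a limit in $[-\infty,\infty]$. Integrating against $dr/r$, and applying the same reasoning to $\log u$, gives:

- **(D1)** If $u$ is bounded, then $ru'(r)\to0$.
- **(D2)** If $u>0$, then $ru'/u$ and $\log u/\log r$ have the same limit in $[-\infty,\infty]$.

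Our last tool is the following theorem.

**Finiteness principle** (Fefferman–Shvartsman [15, Thm. 1.1]). *Assign to each point $x$ of a metric space a nonempty compact convex set $\mathcal K(x)\subset\mathbb R^d$. Suppose that on every subset of at most $2^d$ points there is a $\Lambda$-Lipschitz map $v$ with $v(x)\in\mathcal K(x)$. Then there is a $c_d\Lambda$-Lipschitz map with this property on the whole space, where $c_d$ depends only on $d$.*

## III. Methodology

We look for a Lipschitz vector field that points outward and along which no sample loss decreases by much. Lemma 2 solves this problem on any $2^d$ points, and Lemma 3 passes to the whole space. Lemmas 4 and 5 then turn the field into functional inequalities.

**Lemma 1 (Tameness).** *Each sample loss $\ell_{x,y}=-\log p_\theta(y\mid x)$ is locally Lipschitz. There are smooth definable functions $\ell_1,\dots,\ell_J\ge0$ and an integer $p\ge0$, depending only on the model, such that*

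$$|\nabla\ell_j(\theta)|+\|\nabla^2\ell_j(\theta)\|\le A(1+|\theta|)^p. \tag{4}$$

*For almost every $\theta$ and every $(x,y)$, some $\ell_j$ has the same value and gradient at $\theta$ as $\ell_{x,y}$.*

*Proof.* All the operations are locally Lipschitz. For each $(x,y)$, replace each ReLU gate by multiplication by $0$ or by $1$, in all possible ways. Let the $\ell_j$ be the finitely many resulting losses. They are cross-entropies and hence nonnegative.

The remaining operations, and the cross-entropy as a function of the logits, are smooth and definable. They and all their derivatives grow at most polynomially. Composition preserves these properties, which gives (4).

At each $\theta$, the value of $\ell_{x,y}$ is that of the $\ell_j$ given by the gate pattern at $\theta$. Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. ∎

Put $n=2^d$, $K=p+2$ and $S_r=\{r\le|\theta|\le4r\}$ for $r\ge1$. Given $\boldsymbol\theta=(\theta_1,\dots,\theta_n)\in S_r^n$, call vectors $v_1,\dots,v_n$ *admissible* if

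$$|v_i-\theta_i|\le r/2,\qquad|v_i-v_k|\le(K+1)|\theta_i-\theta_k|\qquad\text{for all }i,k.$$

The admissible tuples form a compact set that contains $v_i=\theta_i$. Define

$$
G_j(r,\theta,v)=(\ell_j(\theta)-r^2)_+-v\cdot\nabla\ell_j(\theta),
$$

$$
\varepsilon(r,\boldsymbol\theta)=\min_{v\text{ admissible}}\ \max_{i,j}\ G_j(r,\theta_i,v_i)_+,\qquad
\varepsilon(r)=\sup_{\boldsymbol\theta\in S_r^n}\varepsilon(r,\boldsymbol\theta).
$$

These functions are finite and definable.

The next proof differentiates along a definable curve of worst cases, a device familiar from Kurdyka's gradient inequality [16]. Here the curve consists of whole configurations of points.

**Lemma 2 (Finite Configurations).** *There is $R\ge1$ such that $\varepsilon$ is nonincreasing on $[R,\infty)$ and $\int_R^\infty\varepsilon(r)\,dr/r<\infty$.*

*Proof.* Choose a definable curve $\boldsymbol\theta(r)\in S_r^n$ with $\varepsilon(r,\boldsymbol\theta(r))\ge\varepsilon(r)/2$. All statements below are for large $r$, where the curve is $C^1$.

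Write $i\sim k$ if $|\theta_i(r)-\theta_k(r)|=O(r^{-K})$. This is an equivalence relation. If $i\not\sim k$, eventual monotonicity gives $r^K|\theta_i-\theta_k|\to\infty$. Choose a representative of each class, denote the representative of $i$ by $i^*$, and set

$$v_i(r)=r\,\theta_{i^*}'(r).$$

*Step 1: these vectors are admissible.* The curve $\theta_{i^*}/r$ is bounded, so (D1) gives

$$v_i-\theta_i=r^2(\theta_{i^*}/r)'+(\theta_{i^*}-\theta_i)=o(r).$$

If $i\sim k$, then $v_i=v_k$. Otherwise put $y=\theta_{i^*}-\theta_{k^*}$ and $\hat y=y/|y|$. We have $r^{-K}\le|y|\le8r$ and $|\theta_i-\theta_k|=(1+o(1))|y|$. By (D2), $r|y|'/|y|$ has a limit in $[-K,1]$. By (D1), $r\hat y'\to0$. Therefore

$$
|v_i-v_k|=|ry'|\le|y|\left(\Big|\frac{r|y|'}{|y|}\Big|+|r\hat y'|\right)\le(K+o(1))\,|\theta_i-\theta_k| .
$$

*Step 2: their defect is integrable.* Let $u=u_{ij}(r)=\ell_j(\theta_{i^*}(r))$, so that $ru'=v_i\cdot\nabla\ell_j(\theta_{i^*})$. Either $u\le r^2$ eventually, or $u>r^2$ eventually. In the second case (D2) gives $\lim ru'/u\ge2$, and hence $ru'\ge u$. In both cases

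$$G_j(r,\theta_{i^*},v_i)=(u-r^2)_+-ru'\le r(u')_- .$$

By (4) and $|v_i|=O(r)$, replacing $\theta_{i^*}$ by $\theta_i$ changes $G_j$ by $O(r^{p+1-K})=O(1/r)$. It follows that

$$\frac{\varepsilon(r)}r\le2\sum_{i,j}(u_{ij}'(r))_-+O(r^{-2}).$$

Each $u_{ij}$ is nonnegative and eventually monotone, so $(u_{ij}')_-$ is integrable at infinity. Hence so is $\varepsilon(r)/r$. Since $\varepsilon$ is nonnegative and eventually monotone, it is eventually nonincreasing. ∎

**Lemma 3 (One Field for All Data).** *There are a globally Lipschitz field $X:\mathbb R^d\to\mathbb R^d$ and a bounded function $\omega\ge0$, both depending only on the model, with the following properties. The function $\omega(r)/r$ is bounded and integrable on $(0,\infty)$. Everywhere,*

$$X\cdot\theta\ge\tfrac12|\theta|^2,\qquad|X|\le\tfrac32|\theta|. \tag{5}$$

*For every $\mathcal D$ and almost every $\theta$,*

$$X\cdot\nabla\mathcal L\ge(\mathcal L-|\theta|^2-A)_+-\omega(|\theta|). \tag{6}$$

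*Proof.* For $\theta\in S_r$, consider the compact convex set

$$\mathcal K_r(\theta)=\{v:\ |v-\theta|\le r/2,\ \ G_j(r,\theta,v)\le\varepsilon(r)\text{ for all }j\}.$$

By the definition of $\varepsilon(r)$, these sets are nonempty and have a $(K+1)$-Lipschitz selection on any set of at most $2^d$ points. Let $r_k=2^kR$ for $k\ge0$. The finiteness principle gives $c_d(K+1)$-Lipschitz maps $X_k$ on $S_{r_k}$ with $X_k(\theta)\in\mathcal K_{r_k}(\theta)$.

Let $\chi_k(\theta)=\big(1-|\log_2(|\theta|/r_k)-1|\big)_+$. This function is supported in $S_{r_k}$ and is $(2/r_k)$-Lipschitz. At most two of the $\chi_k$ are nonzero at any point. Their sum is at most $1$, and equals $1$ for $|\theta|\ge2R$. Define

$$X(\theta)=\theta+\sum_{k\ge0}\chi_k(\theta)\,(X_k(\theta)-\theta).$$

On $S_{r_k}$ we have $|X_k-\theta|\le r_k/2\le|\theta|/2$. So the summands are uniformly Lipschitz, $X$ is globally Lipschitz, and $|X-\theta|\le|\theta|/2$. This gives (5).

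For $|\theta|\ge4R$, the vector $X(\theta)$ is a convex combination of vectors $X_k(\theta)$ with $|\theta|/4\le r_k\le|\theta|$. Hence

$$X\cdot\nabla\ell_j\ge(\ell_j-|\theta|^2)_+-\varepsilon(|\theta|/4).$$

For $|\theta|<4R$ we have $\ell_j\le A$ and $X\cdot\nabla\ell_j\ge-A|\theta|$.

Take $\omega(r)=Ar$ for $r<4R$ and $\omega(r)=\varepsilon(r/4)$ otherwise. Lemma 2 gives the stated properties of $\omega$, and (6) holds with any $\ell_j$ in place of $\mathcal L$. By Lemma 1 it holds almost everywhere for every $\ell_{x,y}$. Averaging over $\mathcal D$ and using the convexity of $t\mapsto t_+$ proves (6). ∎

We now absorb $\omega$ into a bounded perturbation and rescale. The function $\mathcal B(\theta)=2\int_0^{|\theta|}\omega(r)\,dr/r$ is Lipschitz, with $0\le\mathcal B\le A$. By (5), $X\cdot\nabla\mathcal B\ge\omega(|\theta|)$ almost everywhere. Put

$$
W(\xi)=\beta(\mathcal L+\mathcal B)(\sqrt\tau\xi),\qquad U=W+\tfrac12|\xi|^2,\qquad\nu\propto e^{-U},\qquad\tilde X(\xi)=X(\sqrt\tau\xi)/\sqrt\tau .
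$$

By (F2) and scaling,

$$C_{\rm LS}(\mu)\le\tau e^{A\beta}C_{\rm LS}(\nu),\qquad C_{\rm P}(\nu)\le\tau^{-1}e^{A\beta}C_{\rm P}(\mu). \tag{7}$$

The field $\tilde X$ satisfies (5) and has the same Lipschitz constant as $X$. Thus $|\operatorname{div}\tilde X|\le D$ for some $D\ge1$ that depends only on the model. Moreover $W\ge0$, and (6) gives

$$\tilde X\cdot\nabla W\ge(W-\beta\tau|\xi|^2-A\beta)_+ . \tag{8}$$

Write $\mathcal E(f)=\int|\nabla f|^2d\nu$. For a Lipschitz field $Y$, integration by parts gives

$$\int(Y\cdot\nabla U-\operatorname{div}Y)f^2d\nu=2\int f\,Y\cdot\nabla f\,d\nu. \tag{9}$$

There is no boundary term, since $e^{-U}\le e^{-|\xi|^2/2}$ and the other factors grow at most polynomially. Take $Y=\tilde X$ and use $3|\xi||f||\nabla f|\le\frac14|\xi|^2f^2+9|\nabla f|^2$. We obtain

$$\int\Big(\tilde X\cdot\nabla W+\tfrac14|\xi|^2\Big)f^2d\nu\le9\mathcal E(f)+D\int f^2d\nu. \tag{10}$$

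The passage from such a bound to functional inequalities follows the Lyapunov and $U$-bound methods [10], [17], [18]. We give full proofs, because we have no Hessian lower bound and need the dependence on $\beta$ and $\tau$.

**Lemma 4 (Poincaré Inequality).** *With $q=2D+2$, we have $C_{\rm P}(\nu)\le Ae^{A\beta}(1+\tau)^q$.*

*Proof.* By (8) and (10), $2D\int_{|\xi|^2>8D}f^2d\nu\le9\mathcal E(f)+D\int f^2d\nu$. Therefore

$$\int f^2d\nu\le2\int_{|\xi|^2\le8D}f^2d\nu+9\mathcal E(f). \tag{11}$$

Let $\delta=(1+\tau)^{-1/2}$, $B_\delta=\{|\xi|<\delta\}$, $\psi=(\delta^2+|\xi|^2)^{-q}$ and $Y=\psi\tilde X$. By (5) and (8),

$$
Y\cdot\nabla U-\operatorname{div}Y\ge\psi\Big(\frac{|\xi|^2}2+\frac{q|\xi|^2}{\delta^2+|\xi|^2}-D\Big)\ge\psi\Big(\frac{|\xi|^2}2+1-(D+1)\mathbf 1_{B_\delta}\Big).
$$

Also $2fY\cdot\nabla f\le\psi\big(\frac12|\xi|^2f^2+\frac92|\nabla f|^2\big)$. Since $\psi\le(1+\tau)^q$, identity (9) yields

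$$\int\psi f^2d\nu\le(1+\tau)^q\Big((D+1)\int_{B_\delta}f^2d\nu+\tfrac92\mathcal E(f)\Big). \tag{12}$$

Subtract a constant from $f$ so that $\int_{B_\delta}f\,d\nu=0$. On $B_\delta$ we have $|\sqrt\tau\xi|\le1$, so $0\le W\le A\beta$. By (F2) and (F3), $\int_{B_\delta}f^2d\nu\le e^{A\beta}\mathcal E(f)$. Finally, $\psi\ge(1+8D)^{-q}$ on $\{|\xi|^2\le8D\}$. Combining (11) and (12) proves the lemma. ∎

**Lemma 5 (Entropy Control).** *With $M=(1+\beta)(1+\tau)$, we have $C_{\rm LS}(\nu)\le AM(1+C_{\rm P}(\nu))$.*

*Proof.* Divide each unit lattice cube $Q$ into cubes of side $1/n_Q$, where $n_Q=\lceil1+\sqrt d\,\operatorname{ess\,sup}_Q|\nabla U|\rceil$. On each small cube $C$, the function $U$ oscillates by at most $1$. By (F2) and (F4), the conditional measure $\nu(\cdot\mid C)$ has $C_{\rm LS}\le e$.

By (4), $|\nabla U|\le|\xi|+A\beta\sqrt\tau(1+\sqrt\tau|\xi|)^p$. Hence $\log n_Q\le A(M+|\xi|^2)$ for $\xi\in Q$. Since $\int e^{-U}\le(2\pi)^{d/2}$, every $\xi\in C\subset Q$ satisfies

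$$
\log\frac1{\nu(C)}\le U(\xi)+1+d\log n_Q+\frac d2\log2\pi\le W(\xi)+A(M+|\xi|^2).
$$

Let $\int f^2d\nu=1$ and $m_C=\int_Cf^2d\nu\le1$. Decomposing the entropy over the small cubes gives

$$
\operatorname{Ent}_\nu(f^2)\le2e\,\mathcal E(f)+\sum_Cm_C\log\frac{m_C}{\nu(C)}\le2e\,\mathcal E(f)+\int\big(W+A(M+|\xi|^2)\big)f^2d\nu .
$$

By (8), $W\le\tilde X\cdot\nabla W+AM(1+|\xi|^2)$. So (10) and homogeneity give, for all $f$,

$$\operatorname{Ent}_\nu(f^2)\le AM\Big(\mathcal E(f)+\int f^2d\nu\Big).$$

Apply this to $f-\int f\,d\nu$ and use (F5). ∎

**Theorem 1 (Data-Independent Log-Sobolev Inequality).** *For every model as in Section II-B there are a constant $A$ and a globally Lipschitz field $X$ such that the following hold for all data distributions $\mathcal D$ and all $\lambda,\beta>0$, with $\tau=1/(\beta\lambda)$.*

*(a) The vector-field Villani condition holds: almost everywhere,*

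$$\Psi\Big[\frac X{9\tau}\Big]\ge\frac{|\theta|^2}{36\tau^2}-\frac{A(1+\beta)}\tau .$$

*(b) The Gibbs measure in (1) satisfies*

$$\boxed{\,C_{\rm P}(\mu)\le C_{\rm LS}(\mu)\le\tau\,e^{A(1+\beta)}(1+\tau)^A.\,} \tag{13}$$

*Proof.* Take $X$ from Lemma 3 and $Y=X/(9\tau)$. By (5),

$$\beta\lambda\,Y\cdot\theta-|Y|^2\ge\Big(\frac1{18}-\frac1{36}\Big)\frac{|\theta|^2}{\tau^2}.$$

By (6), $\beta Y\cdot\nabla\mathcal L\ge-A\beta/\tau$. Also $|\operatorname{div}Y|\le D/\tau$. This proves (a). Part (b) follows from (F1), (7) and Lemmas 4 and 5. ∎

The proof uses the architecture only through Lemma 1. It therefore also gives a finite global LSI constant for the deep tanh networks of [8], on any fixed dataset and at any width. A nonzero prior mean is removed by translating $\theta$.

### A. Explicit Constants for Normalized Readouts

Suppose the network ends with a normalization layer of width $m$, with trainable gain $g$ and bias $b$, followed by a frozen matrix $E$ whose rows have norm at most $B$. This is the case when the output layer is tied to bounded frozen embeddings. Then

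$$z_\theta(x)=E\big(g\odot u_w(x)+b\big),\qquad|u_w(x)|^2\le m, \tag{14}$$

where $w$ collects the other parameters. With $a=(g,b)$, this has the form required below, with $k=2m$ and $\kappa^2=(m+1)B^2$.

**Theorem 2 (Explicit Poincaré Constant).** *Let $\theta=(a,w)$ with $a\in\mathbb R^k$. Suppose $z_\theta(x)=H_w(x)a$, where every row of $H_w(x)$ has norm at most $\kappa$. Then*

$$
C_{\rm P}(\mu)\le2\tau\Gamma,\qquad\Gamma=\Big(1+\frac{\kappa^2}\lambda\Big)^{k/2}\min\big\{(e^2V)^\beta,\ e^{4\beta\kappa^2/\lambda}\big\}.
$$

As in [8], we use convexity in the readout. We then average against a fixed Gaussian, so that $H_w$ is never differentiated.

*Proof.* For fixed $w$, the loss is convex in $a$, with Hessian at most $\kappa^2I$. At $a=0$ it has value $\log V$ and a gradient $G_w$ with $|G_w|\le2\kappa$. Thus

$$0\le\mathcal L(a,w)-\log V-G_w\cdot a\le\tfrac12\kappa^2|a|^2 .$$

Let $\rho$ be the centered Gaussian on $\mathbb R^k$ with covariance $I/(\beta(\lambda+\kappa^2))$. Its density with respect to $\gamma$ is $h=(1+\kappa^2/\lambda)^{k/2}e^{-\beta\kappa^2|a|^2/2}$. Gaussian integration and $\mathcal L\ge0$ give

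$$
\bar Z:=\sup_w\int e^{-\beta\mathcal L}\gamma(da)\le\min\{1,V^{-\beta}e^{2\beta\kappa^2/\lambda}\},
$$

$$
Q:=\sup_w\int h^2e^{\beta\mathcal L}\gamma(da)\le(1+\kappa^2/\lambda)^{k/2}\,V^\beta e^{2\beta\kappa^2/(\lambda+\kappa^2)} .
$$

Hence $\bar ZQ\le\Gamma$. In particular, the conditional law $\mu_w$ of $a$ satisfies $\int(d\rho/d\mu_w-1)^2d\mu_w\le\Gamma-1$.

Set $\tilde f(w)=\int f(a,w)\rho(da)$. By Cauchy–Schwarz,

$$\Big(\tilde f-\int f\,d\mu_w\Big)^2\le(\Gamma-1)\operatorname{Var}_{\mu_w}f.$$

Applying (F3) to $\mu_w$ and integrating over $w$ gives

$$\int(f-\tilde f)^2d\mu\le\Gamma\tau\int|\nabla_af|^2d\mu .$$

The $w$-marginal of $\mu$ has density at most $\bar Z/Z$ with respect to $\gamma$. Cauchy–Schwarz also gives $|\nabla\tilde f|^2\le Q\int|\nabla_wf|^2e^{-\beta\mathcal L}\gamma(da)$. By the Gaussian Poincaré inequality,

$$\operatorname{Var}_\mu\tilde f\le\frac{\bar Z}Z\,\tau\int|\nabla\tilde f|^2d\gamma\le\Gamma\tau\int|\nabla_wf|^2d\mu .$$

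The result follows from $\operatorname{Var}_\mu f\le2\int(f-\tilde f)^2d\mu+2\operatorname{Var}_\mu\tilde f$. ∎

**Corollary 1.** *Under (14), at every depth, $C_{\rm LS}(\mu)\le\tau e^{A(1+\beta)}(1+\tau)^{m+1}$.*

*Proof.* Lemma 5 and (7) give $C_{\rm LS}(\mu)\le e^{A(1+\beta)}(1+\tau)(\tau+C_{\rm P}(\mu))$. Apply Theorem 2 with $k=2m$, using $1+\kappa^2/\lambda\le(1+\kappa^2\beta)(1+\tau)$. ∎

## IV. Geometric Interpretation of the Landscape

Three features of the landscape explain the form of Theorem 1. We exhibit them in the post-norm block of [1], with GELU activation $\sigma$.

Let $P$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$, and let $\mathrm{LN}(y)=Py/\sqrt{\epsilon_0+|Py|^2/m}$. At position $t$, the block computes

$$
\bar x_t=\sum_{s\le t}\alpha_{ts}x_s,\qquad
h_t=g'\odot\mathrm{LN}(x_t+W_OW_V\bar x_t)+b',\qquad
u_t=\mathrm{LN}\big(h_t+W_2\sigma(W_1h_t)\big), \tag{15}
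$$

and outputs $g\odot u_t+b$. The $\alpha_{ts}$ are softmax attention weights, and all block parameters are trained. The logits are obtained by applying a frozen matrix $E$ to the final output, as in (14).

### A. Narrow Valleys

The loss has valleys that run to infinity and narrow rapidly. On their floor the Laplacian exceeds the squared gradient. The field $X$ is Lipschitz, so its divergence stays bounded even there.

**Proposition 1 (Failure of Villani's Condition).** *Stack at least two blocks (15) of width $m\ge2$, and suppose the rows of $E$ are not all equal. Let $\mathcal D$ be any distribution that gives every label positive probability. Then there is a half-line along which $\Psi_s\to-\infty$, for all $\lambda,s>0$.*

*Proof.* Let $\Lambda(c)$ be the loss of the context-independent logits $Ec$. All labels occur, so the loss of constant logits is coercive on $\mathbb R^V/\mathbb R\mathbf 1$. Hence $\Lambda$ has a minimizer $c^*$. Choose a nonconstant column $j$ of $E$. Then $\partial_j^2\Lambda(c^*)>0$, because it is the variance of this column under $\operatorname{softmax}(Ec^*)$.

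Define $\theta_r$ as follows. In the last block, take $b=c^*$, $g=re_j$ and $(W_1)_{11}=(W_2)_{11}=r$. Set every other parameter to zero. Then $\mathcal L(\theta_r)=\Lambda(c^*)$.

At $\theta_r$, both the gain $g'$ of the last block and the output gain of the preceding block vanish. On any coordinate line through $\theta_r$, at least one of them stays zero. The logits on that line are therefore context-independent, and $\mathcal L\ge\Lambda(c^*)$ there. It follows that $\nabla\mathcal L(\theta_r)=0$ and that every pure second derivative is nonnegative.

Now vary the coordinate $b'_1$ of the last block. Since $\sigma'(0)=1/2$, the final output has derivative $r(1+r^2/2)\epsilon_0^{-1/2}P_{j1}e_j$, and $P_{j1}\ne0$. As $\nabla\Lambda(c^*)=0$, the corresponding second derivative of $\mathcal L$ is at least $cr^6$ for some $c>0$. Therefore

$$\Psi_s(\theta_r)\le-cr^6+s^{-1}\lambda^2(3r^2+|c^*|^2)\to-\infty.\qquad∎$$

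### B. Bottlenecks

Let $\mathcal T_m$ be a single block (15) with $m\times m$ matrices, $V=m$ and $E=I$. It has one head with scalar queries and keys:

$$\alpha_{ts}\propto\exp\big((w_Q\cdot x_t)(w_K\cdot x_s)\big),\qquad w_Q,w_K\in\mathbb R^m .$$

To change the sign of its query, this model must pass through uniform attention. That can make all contexts indistinguishable.

**Proposition 2 (Necessity of the Dependence on $\tau$ and $\beta$).** *For every $m\ge2$ there is a dataset of length-three contexts with unit-norm embeddings on which $\mathcal T_m$ satisfies:*

*(a) $C_{\rm P}(\mu)\ge c\,\tau^{m/2-4}$ for some $c>0$, as $\tau\to\infty$ with $\beta$ fixed;*

*(b) $C_{\rm P}(\mu)\ge V^{\beta-o(\beta)}$, as $\beta\to\infty$ with $\tau$ fixed.*

For $m\ge13$ and $\beta=1$, part (a) contradicts even the Poincaré bound in (2). Together with Corollary 1, it shows that the worst-case power of $1/\lambda$ under (14) is of order $m$. Part (b) shows that the exponential factor in (13) is needed.

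### C. Distant Walls

Attention with bounded scores is insensitive to a single token in a long context, as Hahn observed [19]. A task that depends on such a token can create a steep wall in the loss, at distance of order $\sqrt{\log T}$ from the origin.

**Proposition 3 (Necessity of the Dependence on Context Length).** *Fix $\lambda,\beta>0$. There is $c>0$ such that, for every large $T$, some dataset of two length-$T$ contexts with unit-norm embeddings gives, for $\mathcal T_3$,*

$$C_{\rm LS}(\mu)\ge c\,\frac{\log T}{(\log\log T)^2}.$$

Here $d$ is fixed, and Theorem 2 bounds $C_{\rm P}(\mu)$ uniformly in $T$. So no function of $\lambda$, $\beta$, $d$ and the embedding bound can control $C_{\rm LS}$. Propositions 2 and 3 are proved in the Appendix.

## V. Optimization Consequences

For a model with smooth activations, consider the Langevin diffusion

$$d\Theta_t=-\nabla\mathcal F(\Theta_t)\,dt+\sqrt{2/\beta}\,dB_t .$$

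It is reversible with respect to the finite measure $\mu$ on $\mathbb R^d$, and hence does not explode [11].

**Corollary 2 (Mixing Uniformly over Data).** *For every $\mathcal D$, the law $\mu_t$ of $\Theta_t$ satisfies*

$$
\mathrm{KL}(\mu_t\|\mu)\le\exp\Big(-\frac{2\lambda t}{e^{A(1+\beta)}(1+\tau)^A}\Big)\mathrm{KL}(\mu_0\|\mu).
$$

*For $\mu_0=\gamma$, the initial divergence is at most $A\beta(1+\tau)^A$.*

*Proof.* An LSI gives entropy decay at rate $2/(\beta C_{\rm LS})$ for this diffusion [11, Thm. 5.2.1]. Insert (13). For the second claim, $\mathrm{KL}(\gamma\|\mu)=\beta\int\mathcal L\,d\gamma+\log Z$. Here $Z\le1$, and $\mathcal L\le A(1+|\theta|)^{p+1}$ by Lemma 1. ∎

For a fixed model and temperature, the time from Gaussian initialization to relative entropy $\eta$ is thus polynomial in $1/\lambda$ and logarithmic in $1/\eta$. One bound serves all datasets of all sizes.

## VI. Discussion

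### A. Limitations

The constant $A$ comes from an o-minimality argument, and we give no numerical value for it. It depends on the architecture, the frozen weights and the finite set of contexts. Proposition 3 shows that the last dependence cannot be removed. Theorem 2 is explicit and has no such dependence, but it controls variance only. Corollary 2 concerns continuous time and makes no claim about SGD or AdamW.

### B. Open Challenges

It remains to bound $A$ effectively and to find the true growth of $C_{\rm LS}$ in $T$. Under (14), the optimal power of $1/\lambda$ lies between $m/2-4$ and $m+2$, and its exact value is open.

## VII. Conclusions

Any positive weight decay gives the Gibbs measure of a Transformer a global log-Sobolev inequality, at every temperature and uniformly over the data. Villani's condition cannot yield this result, because it fails in narrow valleys of the loss. Its vector-field version holds, and gives a bound whose exponential dependence on $\beta$ and polynomial dependence on $\tau$ are both necessary.

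## References

[1] A. Vaswani et al., "Attention is all you need," *NeurIPS*, 2017.

[2] A. Das and S. Dutta, "Weight-decay turns Transformer loss landscapes Villani: Functional-analytic foundations for optimization and generalization," arXiv:2605.06599, 2026.

[3] C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc., vol. 202, 2009.

[4] B. Shi, W. J. Su and M. I. Jordan, "On learning rates and Schrödinger operators," *J. Mach. Learn. Res.*, vol. 24, 2023.

[5] P. Gopalani, S. Jha and A. Mukherjee, "Global convergence of SGD for logistic loss on two layer neural nets," *Trans. Mach. Learn. Res.*, 2024.

[6] D. Kumar, S. Jha and A. Mukherjee, "Langevin Monte-Carlo provably learns depth two neural nets at any size and data," arXiv:2503.10428, 2025.

[7] Z. Sun, D. Kumar, A. F. Frangi, A. Mukherjee and M. Sun, "Convergent stochastic training of multi-headed attention and understanding LoRA," arXiv:2605.07959, 2026.

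[8] N. Tiwary, M. Jhajharia and A. Banerjee, "Width improves posterior sampling in Bayesian neural networks," arXiv:2611.38578, 2026.

[9] M. Raginsky, A. Rakhlin and M. Telgarsky, "Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis," *COLT*, 2017.

[10] P. Cattiaux, A. Guillin and L.-M. Wu, "A note on Talagrand's transportation inequality and logarithmic Sobolev inequality," *Probab. Theory Related Fields*, vol. 148, 2010.

[11] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[12] A. J. Wilkie, "A theorem of the complement and some new o-minimal structures," *Selecta Math.*, vol. 5, 1999.

[13] Z. Ji and M. Telgarsky, "Directional convergence and alignment in deep learning," *NeurIPS*, 2020.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[15] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, 2018; arXiv:1801.00325.

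[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[17] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, "A simple proof of the Poincaré inequality for a large class of probability measures," *Electron. Commun. Probab.*, vol. 13, 2008.

[18] W. Hebisch and B. Zegarliński, "Coercive inequalities on metric measure spaces," *J. Funct. Anal.*, vol. 258, 2010.

[19] M. Hahn, "Theoretical limitations of self-attention in neural sequence models," *Trans. Assoc. Comput. Linguist.*, vol. 8, 2020.

## Appendix: Auxiliary Proofs

We write $\bar x,h,u$ for the quantities in (15) at the last position. Positive constants $c,C$ are independent of the parameter that tends to infinity. We use that $\mathrm{LN}$, $\sigma$, softmax and the cross-entropy as a function of the logits are globally Lipschitz.

### A. Proof of Proposition 2

Give equal weight to the contexts $(e_y,-e_y,-e_1)$ with label $y$, for $y=1,\dots,m$.

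*Step 1: the partition function.* Let $\xi_0$ be the parameter with $w_Q=-e_1$, $w_K=g=g'=\mathbf 1$, $b=b'=0$, and all four matrices equal to $I$. Its attention scores are $(1,-1,-1)$. Put $\mathrm N(y)=\sqrt m\,Py/|Py|$.

Take $\theta=r\xi$ with $\xi$ near $\xi_0$, and let $r\to\infty$. On context $y$ we have $\bar x\to e_y$. In terms of the entries of $\xi$,

$$
h/r\to h_\infty=g'\odot\mathrm N(W_OW_Ve_y)+b',\qquad
u\to u_\infty=\mathrm N\big(W_2(W_1h_\infty)_+\big),\qquad
z/r\to g\odot u_\infty+b .
$$

At $\xi_0$, both arguments of $\mathrm N$ are positive multiples of $e_y$. So the limits are well defined and continuous near $\xi_0$. At $\xi_0$ all three equal $\mathrm N(e_y)$, whose unique largest coordinate is $y$.

Hence $\mathcal L(r\xi)\to0$ for all $\xi$ in an open set. For fixed $\beta$, Fatou's lemma gives $Z\ge c$ as $\tau\to\infty$. Also $\inf\mathcal L=0$, so $Z=e^{-o(\beta)}$ for fixed $\tau$.

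*Step 2: the bottleneck.* Let $q=-w_Q\cdot e_1$ be the query. At $w_Q=0$, every context has $\bar x=-e_1/3$, and hence the same logits $z^0$. The vector $z^0-b$ depends on neither $b$ nor $w_Q$.

A change of $q$ propagates through the seven factors $w_K,W_V,W_O,g',W_1,W_2,g$. So on every context $|z-z^0|\le C|q|(1+|\theta|)^7$. The loss of the constant logits $z^0$ is $\log\sum_ve^{(Pz^0)_v}$. Therefore

$$\mathcal L\ge\max\{\log m,\ c|Pz^0|\}-C|q|(1+|\theta|)^7 . \tag{16}$$

The map $(w_Q,w_K)\mapsto(-w_Q,-w_K)$ preserves $\mu$, so $f=\max(-1,\min(1,q/\eta))$ has mean zero. With $p_\eta=\mu(|q|\le\eta)$, this test function gives

$$C_{\rm P}(\mu)\ge\eta^2(1-p_\eta)/p_\eta . \tag{17}$$

*Step 3: part (a).* Take $\eta=\tau^{-4}$. The error in (16) is bounded when $|q|\le\eta$ and $|\theta|\le\tau^{4/7}$. Moreover $\gamma(|\theta|>\tau^{4/7})\le Ce^{-c\tau^{1/7}}$.

Integrating $e^{-c\beta|Pz^0|}$ over the Gaussian variable $b$ gives at most $C\tau^{-(m-1)/2}$. Also $\gamma(|q|\le\eta)\le\eta\tau^{-1/2}$. Since $Z\ge c$, we obtain $p_\eta\le C\eta\tau^{-m/2}$, and (17) proves (a).

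*Step 4: part (b).* Take $\eta=\beta^{-8}$. The error in (16) is at most $C/\beta$ when $|q|\le\eta$ and $|\theta|\le\beta$. Thus

$$p_\eta\le CZ^{-1}(m^{-\beta}+e^{-c\beta^2})=m^{-\beta+o(\beta)},$$

and (17) proves (b). ∎

### B. Proof of Proposition 3

Give equal weight to $(e_1,e_2,\dots,e_2)$ with label $1$ and to $(e_2,\dots,e_2)$ with label $2$. Put $n=\log(T-1)$. On the two contexts,

$$
\bar x^{(1)}=e_2+\alpha(e_1-e_2),\qquad\bar x^{(2)}=e_2,\qquad
\alpha=\frac{e^S}{e^S+e^n},\qquad S=(w_Q\cdot e_2)\big(w_K\cdot(e_1-e_2)\big).
$$

Write $\theta=(a,w)$ with $a=(g,b)$, and let $a_0=(e_1+e_2,\,e_3)$. For $|a-Ra_0|\le1$, the logits are $R(u_1,u_2,1)+O(1)$. Below, $R$ and $n$ are large, $a$ lies in this ball, and constants depend on neither $R$ nor $n$. Set $\varrho^2=\sqrt2\,(n-3\log n)$.

*Step 1: high loss inside the wall.* If $|w|\le\varrho$, then $S\le|w|^2/\sqrt2\le n-3\log n$, so $\alpha\le n^{-3}$. Consequently

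$$|u^{(1)}-u^{(2)}|\le Cn^{-3}(1+\varrho)^5=o(1).$$

Every LayerNorm output in $\mathbb R^3$ satisfies $u_1+u_2=-u_3\le\sqrt2$. Comparing each correct logit with the third logit gives

$$\mathcal L\ge\frac R2\big(2-u_1^{(1)}-u_2^{(2)}\big)-C\ge R/4\qquad\text{for }|w|\le\varrho. \tag{18}$$

*Step 2: low loss just outside.* Define $w^*$ by $w_Q=te_2$ and $w_K=t(e_1-e_2)/\sqrt2$, where $\sqrt2\,t^2=n+\log n$. Take its remaining entries from $r\xi_0$, with $\xi_0$ as in Appendix A and $r$ a large fixed number.

On the ball $|w-w^*|\le1/n$ we have $S=n+\log n+o(1)$, so $\alpha\to1$ uniformly. As in Step 1 of Appendix A, $u^{(y)}$ is then within $1/10$ of $\mathrm N(e_y)$. The $y$-th coordinate of $\mathrm N(e_y)$ is $\sqrt2$, and the others are $-1/\sqrt2$. On this ball, therefore,

$$\mathcal L\le1,\qquad\varrho^2\le|w|^2\le\varrho^2+C\log n. \tag{19}$$

*Step 3: the test function.* Let $f=\phi(a)\chi(w)$, where

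$$\phi=(1-R|a-Ra_0|)_+,\qquad\chi=\min\{1,(|w|^2-\varrho^2+1)_+\}.$$

The support of $\phi$ is a ball of radius $1/R$ on which $|\nabla_a\mathcal F|\le CR$. For each $w$, the density of $\mu$ thus varies by a bounded factor on this ball. Hence

$$\int|\nabla_af|^2d\mu\le CR^2\int f^2d\mu.$$

The gradient of $\chi$ is supported in $\{\varrho^2-1\le|w|^2\le\varrho^2\}$ and has norm at most $2\varrho$. Put $I=\int\phi^2e^{-|a|^2/2\tau}da$. By (18) and (19),

$$
\int|\nabla_wf|^2e^{-\beta\mathcal F}\le I\,n^Ce^{-\varrho^2/2\tau}e^{-\beta R/4},\qquad
\int f^2e^{-\beta\mathcal F}\ge I\,n^{-C}e^{-\varrho^2/2\tau}.
$$

Taking $R$ to be a sufficiently large constant multiple of $\log n$ yields

$$\int|\nabla f|^2d\mu\le C(\log n)^2\int f^2d\mu. \tag{20}$$

*Step 4: its entropy.* Since $\mathcal L\le\log3+C|a|$, we have $Z\ge c$ uniformly in $T$. Thus

$$\mu(f\ne0)\le Z^{-1}\gamma(|w|^2\ge\varrho^2-1)\le e^{-cn}.$$

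Jensen's inequality gives

$$\operatorname{Ent}_\mu(f^2)\ge\log\frac1{\mu(f\ne0)}\int f^2d\mu\ge cn\int f^2d\mu .$$

Together with (20), this shows that $C_{\rm LS}(\mu)\ge cn/(\log n)^2$. ∎
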